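# Optimism Under a Ceiling: A Short Proof of Last-Iterate Convergence for Optimistic Mirror Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimistic mirror descent (OMD) is used in constrained reinforcement learning to make the current iterate converge, and not only the running average. The main theorem of Moskovitz et al. (2023) states that OMD converges weakly on every solvable monotone inclusion in a Hilbert space, for every continuously differentiable, strongly convex mirror map. We give a short argument based on one sequence of affine functions, which increase on the solution set and stay below the mirror map. It proves the theorem as stated in every finite-dimensional space. In infinite dimensions the printed statement is false, and we give a counterexample. There the same argument shows that every weak cluster point is a solution, and it gives weak convergence under a continuity condition on the mirror map.

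## 1. Introduction

An agent that must earn reward while respecting a safety limit is usually trained through a min-max game between its policy and a Lagrange multiplier. Gradient play in this game can circle an equilibrium forever. Moskovitz et al. (2023) proposed ReLOAD to remove these oscillations. They supported it with a theorem on the last-iterate convergence (LIC) of OMD with a general mirror map.

Their proof adapts the Euclidean analysis of Malitsky & Tam (2020). It builds an energy from a distance, a cross term and a memory term, proves that the energy decreases, and then proves that it is bounded below. It finishes with demiclosedness and Opial's lemma. How much of this is needed, and how much remains valid for a non-Euclidean mirror map?

We answer as follows. **(1)** We give a proof from a single telescoping sum (Theorem 3.3). It keeps the full range of variable step sizes, and it adds no hypothesis if the space is finite-dimensional, the mirror map is quadratic, or the solution is unique. **(2)** We show that the unrestricted infinite-dimensional statement is false (Lemma 3.1), so no proof of that literal statement exists. **(3)** We derive the linear rate (Theorem 3.4) and the guarantee for constrained MDPs (Corollary 4.1) from the same argument.

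## 2. Optimistic Mirror Descent for Monotone Inclusions

Let $\mathcal H$ be a real Hilbert space, and write $\rightharpoonup$ for weak convergence.

**Definition 2.1 (Monotonicity).** An operator $F:\mathcal H\rightrightarrows\mathcal H$ is *$m$-strongly monotone*, for $m>0$, if
$$\langle w-w',u-u'\rangle\ge \tfrac m2\|u-u'\|^2\quad\text{whenever } w\in F(u),\ w'\in F(u').$$
It is *monotone* if this holds with $m=0$, and *maximal monotone* if it also has no proper monotone extension.

We work under the hypotheses of the theorem titled "Convergence" in Moskovitz et al. (2023).

**Assumption 2.2 (Setting).**

- $A:\mathcal H\rightrightarrows\mathcal H$ is maximal monotone, and $B:\mathcal H\to\mathcal H$ is monotone and $L$-Lipschitz.
- The solution set $Z\triangleq(A+B)^{-1}(0)$ is nonempty.
- $\Omega:\mathcal H\to\mathbb R$ is continuously differentiable and $\sigma$-strongly convex, with $\sigma\ge1$.
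- $(\eta^k)_{k\ge-1}\subseteq[\varepsilon,\frac{1-2\varepsilon}{2L}]$ for some $\varepsilon>0$.

Starting from any $x^{-1},x^0\in\mathcal H$, OMD computes
$$x^{k+1}=(\nabla\Omega+\eta^kA)^{-1}\Big(\nabla\Omega(x^k)-\eta^kB(x^k)-\eta^{k-1}\big(B(x^k)-B(x^{k-1})\big)\Big).\tag{1}$$
The inverse is single-valued and defined everywhere, because $\nabla\Omega+\eta^kA$ is maximal and strongly monotone (Bauschke & Combettes, 2011). Moskovitz et al. assert that Assumption 2.2 implies $x^k\rightharpoonup p$ for some $p\in Z$. Appendix A reviews other analyses of (1).

## 3. Convergence of the Last Iterate

### 3.1 A Missing Hypothesis in Infinite Dimensions

Write $D_\Omega(u;x)\triangleq\Omega(u)-\Omega(x)-\langle\nabla\Omega(x),u-x\rangle$. The original proof argues that $D_\Omega(p;x^k)$ converges for each weak cluster point $p$, and then applies Opial's lemma. That lemma requires convergence of $\|p-x^k\|$, and the substitution is not valid.

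**Lemma 3.1 (Failure of Weak Convergence).** *On $\mathcal H=\mathbb R\times L^2(\mathbb R)$ there are data satisfying Assumption 2.2 for which (1) does not converge weakly. One can take $B=0$, a constant step size, and $\Omega\in C^\infty$ with $I\preceq\nabla^2\Omega\preceq3I$.*

Proofs are collected in Appendix B. The following condition excludes this behavior.

**Definition 3.2 (Condition W).** *Condition W* holds if, for all $p,q\in Z$, the function $x\mapsto\langle\nabla\Omega(x),p-q\rangle$ is weakly sequentially continuous.

Condition W is automatic in three cases:

- $\dim\mathcal H<\infty$, since weak and norm convergence then agree;
- $\Omega$ is quadratic, since the function is then continuous and affine;
- $Z$ is a single point, since the function is then zero.

### 3.2 Analysis via Affine Minorants

**Theorem 3.3 (Convergence).** *Under Assumption 2.2, the sequence (1) satisfies the following.*

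*(a) It is bounded, and $\sum_k\|x^{k+1}-x^k\|^2<\infty$.*

*(b) All of its weak cluster points lie in $Z$.*

*(c) If Condition W holds, it converges weakly to a point of $Z$. In particular, it always converges to a point of $Z$ when $\dim\mathcal H<\infty$.*

To see the idea, absorb the optimistic correction into the gradient by setting
$$z^k\triangleq\nabla\Omega(x^k)-\eta^{k-1}\big(B(x^k)-B(x^{k-1})\big).\tag{2}$$
Then form the Riemann sum of these approximate gradients along the path $x^0\to x^1\to\dots\to x^n\to u$:
$$\phi_n(u)\triangleq\sum_{k=0}^{n-1}\langle z^k,x^{k+1}-x^k\rangle+\langle z^n,u-x^n\rangle.\tag{3}$$
Each $\phi_n$ is affine. Strong convexity keeps it below $\Omega$ plus a constant, while monotonicity makes $\phi_n(p)$ nondecreasing in $n$ for $p\in Z$. Parts (a), (b) and (c) follow by evaluating $\phi_n$ at a solution, at two points symmetric about a solution, and at two cluster points.

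**What is simpler.** Compared with the energy proofs of Malitsky & Tam (2020), Izuchukwu et al. (2022) and Moskovitz et al. (2023), three stages disappear.

- No energy recursion is derived, so the three-point identity and the splitting of cross terms are not needed.
- The comparison point $u$ is treated as one more iterate. A single estimate then replaces the separate descent and lower-bound estimates.
- No limit is taken in the inclusion. We therefore do not need $\nabla\Omega(x^{k+1})-\nabla\Omega(x^k)\to0$, or the uniform continuity normally used to obtain it.

The same functions give the rate.

**Theorem 3.4 (Linear Rate).** *Under Assumption 2.2, suppose that $A$ or $B$ is $m$-strongly monotone and that $\nabla\Omega$ is $L_\Omega$-Lipschitz. Then $Z$ is a single point $p$, and*
$$\|x^k-p\|=\mathcal O(\alpha^{-k}),\qquad \alpha=\Big(1+\frac{\varepsilon m}{L_\Omega+3}\Big)^{1/4}.$$

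## 4. Applying the Result to Constrained MDPs

Consider a feasible constrained MDP with finitely many states and actions. Let $\mathcal K$ be its polytope of occupancy measures and $r_0$ its task reward. Let the rows of $R$ be the $N$ constraint rewards, with thresholds $\theta$. The Lagrangian is
$$\mathcal L(d,\mu)=-\langle r_0,d\rangle+\langle\mu,Rd-\theta\rangle,\qquad (d,\mu)\in\mathcal K\times\mathbb R^N_{\ge0}.$$
The convex form of ReLOAD is (1) with a constant step size $\eta$, with $A$ the normal cone operator of $\mathcal K\times\mathbb R^N_{\ge0}$, and with
$$B(d,\mu)=(R^\top\mu-r_0,\ \theta-Rd),\qquad\Omega(d,\mu)=\Omega_\pi(d)+\Omega_\mu(\mu).$$

**Corollary 4.1 (LIC for Convex ReLOAD).** *Let $\Omega_\pi$ and $\Omega_\mu$ be continuously differentiable and 1-strongly convex. If $L>0$ satisfies $L\ge\|R\|_2$ and $\eta\in(0,\frac1{2L})$, then $(d^k,\mu^k)$ converges to a saddle point of $\mathcal L$.*

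When $\|R\|_2\le1$, this gives the range $\eta\in(0,1/2)$ of Moskovitz et al. (2023).

## 5. Conclusion

One sequence of affine functions gives boundedness, optimality of cluster points, convergence and a linear rate for OMD. Only the uniqueness of the weak cluster point needs more than the original hypotheses, and only in infinite dimensions.

Two limitations remain. Condition W cannot be deleted, but we do not claim that it is necessary in each instance. Also, Assumption 2.2 excludes mirror maps whose gradient blows up at a boundary, such as the negative entropy. These raise a separate question (Appendix A).

## References

Bauschke, H. H., Borwein, J. M., and Combettes, P. L. Bregman monotone optimization algorithms. *SIAM J. Control Optim.*, 42, 2003.

Bauschke, H. H. and Combettes, P. L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, 2011.

Bauschke, H. H. and Tung, T. T. Cesàro means of firmly nonexpansive iterates need not converge strongly. arXiv:2605.25491, 2026.

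Bolte, J. and Pauwels, E. Curiosities and counterexamples in smooth convex optimization. arXiv:2001.07999, 2020.

Brézis, H. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

Bùi, M. N. and Combettes, P. L. Bregman forward-backward operator splitting. arXiv:1908.03878, 2019.

Genel, A. and Lindenstrauss, J. An example concerning fixed points. *Israel J. Math.*, 22, 1975.

Güler, O. On the convergence of the proximal point algorithm for convex minimization. *SIAM J. Control Optim.*, 29, 1991.

Izuchukwu, C., Reich, S., and Shehu, Y. Convergence of two simple methods for solving monotone inclusion problems in reflexive Banach spaces. arXiv:2206.08240, 2022.

Jiang, R. and Mokhtari, A. Generalized optimistic methods for convex-concave saddle point problems. arXiv:2202.09674, 2022.

Kotsalis, G., Lan, G., and Li, T. Simple and optimal methods for stochastic variational inequalities, I: Operator extrapolation. *SIAM J. Optim.*, 32, 2022.

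Malitsky, Y. and Tam, M. K. A forward-backward splitting method for monotone inclusions without cocoercivity. *SIAM J. Optim.*, 30, 2020.

Minty, G. J. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, 29, 1962.

Morin, M., Banert, S., and Giselsson, P. Nonlinear forward-backward splitting with momentum correction. arXiv:2112.00481, 2021.

Moskovitz, T., O'Donoghue, B., Veeriah, V., Flennerhag, S., Singh, S., and Zahavy, T. ReLOAD: Reinforcement learning with optimistic ascent-descent for last-iterate convergence in constrained MDPs. arXiv:2302.01275, 2023.

Nemirovski, A. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM J. Optim.*, 15, 2004.

Opial, Z. Weak convergence of the sequence of successive approximations for nonexpansive mappings. *Bull. Amer. Math. Soc.*, 73, 1967.

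Orabona, F. Last-iterate convergence of optimistic multiplicative weight update. arXiv:2606.11773, 2026.

Rockafellar, R. T. Characterization of the subdifferentials of convex functions. *Pacific J. Math.*, 17, 1966.

## A. Additional Related Work

The closest earlier proof is that of Malitsky & Tam (2020, Theorem 2.5), for $\Omega=\frac12\|\cdot\|^2$. Our use of Young's inequality on consecutive steps is theirs. Moreover, $\Omega(u)-\phi_n(u)$ equals the Bregman form of their energy up to a term independent of $u$. Kotsalis et al. (2022) and Jiang & Mokhtari (2022) prove complexity bounds for Bregman versions of the method. The view of optimism as a corrected proximal step, which underlies (2), appears in Jiang & Mokhtari (2022) and Morin et al. (2021).

Sums of the form (3) are those with which Rockafellar (1966) integrates a cyclically monotone operator. Summing the monotonicity inequality against a fixed test point is standard for averaged iterates (e.g., Nemirovski, 2004). We apply it over windows to reach the iterates themselves. The comparison of two cluster points goes back to Opial (1967). Hypotheses like Condition W are customary for Bregman methods (Bauschke et al., 2003; Bùi & Combettes, 2019).

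The arXiv version of Izuchukwu et al. (2022, Theorem 4.2) also asserts weak convergence of (1), with constant steps, without such a hypothesis. It relies on their Lemma 2.4, an Opial inequality with the iterates in the second argument of $D_\Omega$. Our example contradicts both statements (see Remark B.1).

Proximal point sequences that converge weakly but not strongly go back to Genel & Lindenstrauss (1975) and Güler (1991). The Gaussian sequence in Appendix B.1 is due to Bauschke & Tung (2026). We change its constants and verify it directly. Our addition is the mirror map that turns failure of strong convergence into failure of weak convergence.

For mirror maps that are singular at a boundary, mirror descent can fail to converge even in finite dimensions (Bolte & Pauwels, 2020). Orabona (2026) proves LIC for optimistic multiplicative weights on convex-concave problems with a small constant step size.

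## B. Theoretical Results

The proof of the main theorem is in Appendix B.2 and does not depend on Appendix B.1.

### B.1 An Impossibility Result

**Proof of Lemma 3.1.**

*A monotone set.* In $L^2(\mathbb R)$ let $g_t(\xi)=(2/\pi)^{1/4}e^{-(\xi-t)^2}$, so that $\langle g_s,g_t\rangle=e^{-(s-t)^2/2}$. For $k\ge0$ put
$$t_k=\sum_{i=1}^k\frac1i,\qquad\rho_k=\exp\Big(-\sum_{i=1}^k\frac1{2i^2}\Big),\qquad y^k=\rho_k\,g_{t_k},$$
and for $k\ge1$ put $v^k=y^{k-1}-y^k$. Expanding the exponents gives
$$\langle v^k,y^j\rangle=\langle y^k,y^j\rangle\big(e^{(t_k-t_j)/k}-1\big).$$
Hence $\langle v^k,y^k\rangle=0$. For $k>j\ge1$ and $\Delta=t_k-t_j$, it follows that
$$\langle v^k-v^j,y^k-y^j\rangle=\langle y^k,y^j\rangle\big(2-e^{\Delta/k}-e^{-\Delta/j}\big).$$
This is nonnegative, because $0<\Delta\le(k-j)/2$ and $e^a\ge1+a$ give
$$e^{\Delta/k}-1\le\frac{\Delta}{k-\Delta}\le\frac{\Delta}{j+\Delta}\le1-e^{-\Delta/j}.$$
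So $\{(0,0)\}\cup\{(y^k,8v^k):k\ge1\}$ is a monotone set. By Zorn's lemma it lies in the graph of a maximal monotone operator $A_0$. Then $A(\tau,y)=\{0\}\times A_0(y)$ is maximal monotone on $\mathcal H$, and $0\in A(0)$.

*The mirror map.* Let $Q(y)=\int\cos(\xi)\,y(\xi)^2\,d\xi$, a quadratic form with $|Q(y)|\le\|y\|^2$. Choose $\chi\in C_c^\infty(\mathbb R)$ equal to $1$ on $[0,3]$. For $x=(\tau,y)$ define
$$\Omega(x)=\|x\|^2+\chi(\|x\|^2)\big(\delta^2Q(y)^2-2\delta\tau Q(y)\big).$$
The derivatives of a continuous polynomial are bounded on bounded sets. Therefore $\nabla^2\Omega=2I+\mathcal O(\delta)$ uniformly on $\mathcal H$, and we can fix $\delta\in(0,1]$ with $I\preceq\nabla^2\Omega\preceq3I$. On the ball $\|x\|^2<3$ we have
$$\Omega(x)=\|y\|^2+(\tau-\delta Q(y))^2.$$

*The orbit.* Put $x^k=(\delta Q(y^k),y^k)$ and $x^{-1}=x^0$. Since $\|x^k\|^2\le2$, we have $\nabla\Omega(x^k)=(0,2y^k)$. Thus
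$$\nabla\Omega(x^k)-\nabla\Omega(x^{k+1})=(0,2v^{k+1})\in\tfrac14A(x^{k+1}).$$
This is (1) with $B=0$, $L=1$ and $\eta^k=\varepsilon=\frac14$, and these data satisfy Assumption 2.2.

Finally, $g_t^2$ is the normal density with mean $t$ and variance $\frac14$. The first coordinate of $x^k$ is therefore
$$\delta\,e^{-1/8}\rho_k^2\cos t_k.$$
Here $\rho_k^2\to e^{-\pi^2/6}>0$, while $t_k\to\infty$ with increments tending to zero. This coordinate has no limit, so $(x^k)$ has no weak limit. ∎

**Remark B.1.** The weak cluster points in this example fill a segment of points $(\tau,0)$, and $D_\Omega((\tau,0);x^k)=\tau^2+\rho_k^2$. So the divergence from every cluster point converges. Its limit is smallest at $\tau=0$, even along subsequences whose weak limit has $\tau\ne0$.

### B.2 Convergence Analysis

We use two textbook facts. The first is that bounded sequences in $\mathcal H$ have weakly convergent subsequences. The second is a form of the maximality of $A+B$ (Brézis, 1973):
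$$\text{if }\bar x\notin Z,\text{ there are }u\in\mathcal H\text{ and }w\in(A+B)(u)\text{ with }\langle w,\bar x-u\rangle>0.\tag{4}$$
To verify (4), take $0<\lambda<1/L$. By Minty (1962), $(I+\lambda A)^{-1}$ is nonexpansive and defined everywhere. So $u\mapsto(I+\lambda A)^{-1}(\bar x-\lambda B(u))$ is a contraction. Its fixed point $u$ satisfies $w\triangleq(\bar x-u)/\lambda\in(A+B)(u)$, and $u\neq\bar x$ because $\bar x\notin Z$.

**Proof of Theorem 3.3.** Put $c=\frac12-\varepsilon>0$ and $s_k=\|x^k-x^{k-1}\|$, and define $z^k$ and $\phi_n$ by (2) and (3). The update (1) and the bound $\eta^{k-1}L\le c$ give
$$z^k-z^{k+1}\in\eta^k(A+B)(x^{k+1}),\qquad\|z^k-\nabla\Omega(x^k)\|\le cs_k.$$
By the inclusion and monotonicity, whenever $w\in(A+B)(u)$,
$$\phi_{n+1}(u)-\phi_n(u)=\langle z^n-z^{n+1},x^{n+1}-u\rangle\ge\eta^n\langle w,x^{n+1}-u\rangle.\tag{5}$$
By the norm bound and strong convexity, for any $v\in\mathcal H$ and $r=\|v-x^k\|$,
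$$\begin{aligned}\langle z^k,v-x^k\rangle&\le\Omega(v)-\Omega(x^k)-\tfrac12r^2+cs_kr\\&\le\Omega(v)-\Omega(x^k)+\tfrac c2(s_k^2-r^2)-\varepsilon r^2.\end{aligned}$$
Sum this over $k=0,\dots,n$, taking $v=x^{k+1}$ for $k<n$ and $v=u$ for $k=n$. With $C=\frac c2s_0^2-\Omega(x^0)$, telescoping gives
$$\phi_n(u)+\varepsilon\Big(\sum_{k=1}^ns_k^2+\|u-x^n\|^2\Big)\le\Omega(u)+C\qquad\text{for all }u\in\mathcal H.\tag{6}$$

**(a)** Let $p\in Z$. By (5) with $w=0$, the sequence $\phi_n(p)$ is nondecreasing. Then (6) with $u=p$ shows that $\phi_n(p)$ converges, that $(x^n)$ is bounded, and that $\sum_ks_k^2<\infty$.

**(b)** For every $u$, the sequence $\phi_n(u)$ is bounded above by (6). It is then also bounded below, since $\phi_n(u)=2\phi_n(p)-\phi_n(2p-u)$.

Suppose that $x^{k_j}\rightharpoonup\bar x\notin Z$, and take $u,w$ from (4). Since $s_k\to0$, we have $x^{k_j+i}\rightharpoonup\bar x$ for each fixed $i$. Summing (5) over $J$ consecutive steps gives
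$$\liminf_{j\to\infty}\big(\phi_{k_j+J}(u)-\phi_{k_j}(u)\big)\ge J\varepsilon\langle w,\bar x-u\rangle.$$
For large $J$ this contradicts the boundedness of $\phi_n(u)$.

**(c)** Let $p$ and $q$ be weak cluster points. Both lie in $Z$, so $\langle z^n,p-q\rangle=\phi_n(p)-\phi_n(q)$ converges. Also $z^n-\nabla\Omega(x^n)\to0$. By Condition W along the two subsequences, the limit equals both $\langle\nabla\Omega(p),p-q\rangle$ and $\langle\nabla\Omega(q),p-q\rangle$. Hence
$$\|p-q\|^2\le\langle\nabla\Omega(p)-\nabla\Omega(q),p-q\rangle=0.$$
The bounded sequence $(x^k)$ has exactly one weak cluster point, so it converges weakly to that point. ∎

**Remark B.2.** In finite dimensions, $\Omega$ need only be continuously differentiable and 1-strongly convex on a closed convex set containing $x^0$ and the domain of $A$. Then (6) holds on that set, and $(z^n)$ is bounded by continuity. So $\phi_n(u)=\phi_n(p)+\langle z^n,u-p\rangle$ is bounded without using the point $2p-u$. The rest of the proof is unchanged.

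**Proof of Theorem 3.4.** The operator $A+B$ is $m$-strongly monotone, so its zero $p$ is unique. Let $a_k=\|x^k-p\|^2$. The identity in (5) now gives $\phi_{n+1}(p)-\phi_n(p)\ge\frac{\varepsilon m}2a_{n+1}$. Summing and using (6),
$$\frac{\varepsilon m}2\sum_{k\ge1}a_k\le\Omega(p)+C-\phi_0(p)\le\frac{L_\Omega}2a_0+cs_0\sqrt{a_0}+\frac c2s_0^2\le\frac{L_\Omega+3}2(a_0+a_{-1}).$$
The second inequality uses $D_\Omega(p;x^0)\le\frac{L_\Omega}2a_0$. The third uses $c\le\frac12$, Young's inequality and $s_0^2\le2(a_0+a_{-1})$.

Put $\kappa=(L_\Omega+3)/(\varepsilon m)$ and $T_k=\sum_{i\ge k}a_i<\infty$. Every tail of $(x^k)$ is itself a run of (1), so the same estimate gives
$$T_{k+1}\le\kappa(a_k+a_{k-1})=\kappa(T_{k-1}-T_{k+1})\qquad(k\ge0).$$
Thus $T_{k+1}\le\alpha^{-4}T_{k-1}$, and $\|x^k-p\|\le\sqrt{T_k}=\mathcal O(\alpha^{-k})$. ∎

**Proof of Corollary 4.1.** The normal cone operator of a nonempty closed convex set is maximal monotone. The linear part of $B$ is skew-symmetric with norm $\|R\|_2$, so $B$ is monotone and $L$-Lipschitz. The zeros of $A+B$ are the saddle points of $\mathcal L$. One exists by linear programming duality, since the problem is feasible and $\mathcal K$ is compact. Theorem 3.3(c) now applies with $\varepsilon=\min\{\eta,\frac12-\eta L\}$. ∎
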